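# Instance-Optimal $p$-Mean Welfare for Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-mean regret of Krishna, John, Barik and Tan (2025) treats each round of a bandit problem as an agent. It compares the agents' welfare with the best mean, which early agents generally cannot obtain under any algorithm. We ask how much each agent *can* obtain, and whether all agents can nearly obtain it at once. Let $V_t$ be the largest expected reward that can be guaranteed in round $t$ by an algorithm that knows the means up to their order and cares only about that round.

For rewards in $[0,1]$, we determine $V_t$ up to a constant. We also give one anytime algorithm, with no knowledge of the means, that earns at least $V_t/60$ in every round of every instance. It therefore approximates the optimal $p$-mean welfare within a factor of $60$ for all $p\in[-\infty,1]$ and all horizons simultaneously. As $p\to-\infty$, the best attainable fraction of the $p$-mean of the $V_t$ is $1-\Theta(\log|p|/|p|)$. For $k$ Gaussian arms no constant is possible: the optimal ratio is $\Theta(1/\log k)$ for every fixed $p\in(-1,1]$.

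## 1 Introduction

In a stochastic multi-armed bandit, a learner pulls one of $k$ arms in each of $T$ rounds. The arms have unknown means $\mu_1,\dots,\mu_k$, with maximum $\mu^*$. When each round serves a different person, $m_t=\mathbb E[\mu_{I_t}]$ is the expected utility of person $t$, where $I_t$ is the arm pulled. Extending the Nash regret of Barman et al. (2023), Krishna et al. (2025) evaluate an algorithm by

$$W_p=\Big(\frac1T\sum_{t=1}^T m_t^p\Big)^{1/p},\qquad \mathrm R^p_T=\mu^*-W_p .$$

The cases $p=0$ and $p=-\infty$ are the geometric mean and the minimum.

Regret bounds become vacuous when there are many arms, when rewards are rare, or when $p$ is very negative. Yet algorithms differ greatly in these regimes. Suppose a clinic has $k$ treatments and $k$ patients, and exactly one treatment works. Uniform exploration gives each patient $1/k$. Trying treatments in random order and keeping the one that works gives patient $t$ a utility of $t/k$. Both rules have Nash regret of order one, but their Nash welfare differs by a factor of order $k$.

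This suggests comparing each agent with what she could actually obtain. Her *entitlement* $V_t$ is her expected reward if she may design the algorithm, knows the list of means but not which arm has which, and uses all earlier agents as test subjects. The $p$-mean $U_p$ of $V_1,\dots,V_T$ bounds the welfare that even an informed planner can guarantee. Different agents would choose different algorithms, so we ask:

> Can one algorithm, knowing nothing about the means, give every agent a constant fraction of her entitlement?

The answer is yes for bounded rewards and no for Gaussian rewards.

**Table 1: Summary of results** ($q=-p$).

| Rewards | Range of $p$ | Result |
|---|---|---|
| $[0,1]$ | $[-\infty,1]$ (Theorem 5) | $m_t\ge V_t/60$ for all $t$, so $W_p\ge U_p/60$ |
| $[0,1]$ | $(-\infty,1]$ (Theorem 6) | $\mathrm R_T^p=O_p\big(\mu^*-U_p+\sqrt{k\mu^*/T}\big)$ |
| $[0,1]$ | $p\to-\infty$ (Theorem 7) | optimal ratio $W_p/U_p$ is $1-\Theta(\log q/q)$ |
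| Gaussian | $(-1,1]$ (Theorem 8) | optimal ratio is $\Theta_p(1/\log k)$ |

## 2 Our Contributions

The best regret bound we know for negative $p$ is $\tilde O_q(\sqrt{k^{\max(1,q)}/T})$, due to Sarkar, Dutta and Ray Chowdhury (2026). It is minimax optimal for sub-Gaussian rewards up to logarithms, but it says nothing until $T$ exceeds $k^{\max(1,q)}$. Our guarantees compare with the optimum of each instance and hold from the first round.

- We give a formula for $V_t$ up to a universal constant, and an algorithm, Slow-Greedy, that attains it in all rounds. The algorithm needs neither $p$, nor $T$, nor a lower bound on the means.
- Its $p$-mean regret on each instance is within a $p$-dependent factor of the best possible, up to an additive term of the order of the minimax average regret.
- We show that the optimal ratio tends to one as inequality aversion grows, uniformly in $k$ and $T$, and we find the order of convergence.
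- We prove matching logarithmic bounds for Gaussian rewards.

## 3 Related Work

**Fairness across rounds.** Sarkar, Pandey and Ray Chowdhury (2025) removed the minimum-reward assumption of Krishna et al., and Sarkar, Dutta and Ray Chowdhury (2026) obtained the rate above. Ghosh (2026) studies trajectory-wise Nash regret. All of these works compare with $\mu^*$.

**$p$-mean welfare and approximation.** The vector $(V_t)$ is the ideal point of Kalai and Smorodinsky (1975). Multiplicative guarantees covering many $p$ at once are known in online allocation (Barman, Khan and Maiti 2022) and for prophet inequalities (Halpern, Manohara and Psomas 2026). With full feedback, follow-the-leader is exactly optimal when Bernoulli means are known up to order (Hartline, Johnsen and Li 2020). With bandit feedback, constant-factor approximations are known when independent priors are given to the algorithm (Farias and Madan 2011). We know of no earlier bandit algorithm with such a guarantee on every instance.

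**Other related work.** The closest algorithmic antecedents are Bayati et al. (2020) and Jedor, Louëdec and Perchet (2021). They analyze greedy play on many arms through the event that a running average never falls below a threshold, and we use the same event. Adding arms over time appears in Wang, Audibert and Munos (2008). In terms of regret, optimal adaptation to the number of good arms is impossible (Zhu and Nowak 2020).

Our other tools also have precedents:

- Exchanging two arms is used for lower bounds by Simchowitz, Jamieson and Recht (2017) and by Garivier, Ménard and Stoltz (2019).
- Our running minimum resembles the prevailing charge of Weber (1992).
- Our time change is an online form of recommending a random past play (Bubeck, Munos and Stoltz 2009).
- Rounding rewards to bits follows Agrawal and Goyal (2012).
- Monotonicity of index rules is studied by Babaioff, Kleinberg and Slivkins (2010).

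## 4 Preliminaries

Assume $k\ge2$ and $\mu^*>0$. Until Section 8, rewards lie in $[0,1]$. The arms are presented to the algorithm in a hidden, uniformly random order. Define

$$V_t=\sup m_t,\qquad \mathrm{OPT}_p=\sup W_p,\qquad U_p=\Big(\frac1T\sum_{t=1}^TV_t^p\Big)^{1/p}.$$

The suprema range over all algorithms, run on Bernoulli arms with means $\mu_1,\dots,\mu_k$, so they include algorithms tailored to these means. Clearly $\mathrm{OPT}_p\le U_p$. Also $V_t$ is nondecreasing, since an algorithm may ignore a round.

A planner who knows only the means cannot guarantee more than $V_t$, because the rewards may be Bernoulli. She can guarantee $V_t$ for any $[0,1]$ rewards by *rounding* each reward $X$ to a $\mathrm{Bernoulli}(X)$ bit.

Write $\langle\psi\rangle=\frac1k\sum_i\psi(\mu_i)$ and $\bar\mu=\langle\mu\rangle=V_1$. Put

$$H(x)=\langle(\mu-x)_+\rangle,\qquad Q(x)=\langle(\mu-x)_+^2\rangle=2\int_x^{\infty}H(z)\,dz .$$

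The quantity that governs the entitlements is

$$\Psi_t=\min_{x\ge0}\{x+tQ(x)\}=\int_0^{\mu^*}\min\{1,2tH(x)\}\,dx. \tag{1}$$

The two expressions agree because $H$ is nonincreasing.

## 5 The Slow-Greedy Algorithm

The algorithm has two layers. A *base process* plays greedily on a growing pool of copies of random arms, each of which keeps its own statistics. A *time change* runs the base process at a random speed.

> **Algorithm 1: Slow-Greedy**, with an integer parameter $D\ge2$.
>
> *Base process.* Attach each copy $j=1,2,\dots$ to an independent uniform arm $a_j$. At step $s=1,2,\dots$:
>
> 1. A copy that has never been pulled has index $\theta_j(s)=ks/(j-1)^2$ if $j\le\lceil s/D\rceil$, and index $-1$ otherwise. Here $\theta_1=\infty$.
> 2. A copy with observed bits $Y_{j,1},\dots,Y_{j,n}$ has index $\min_{1\le r\le n}\frac1r\sum_{i\le r}Y_{j,i}$.
> 3. Choose the copy with the largest index, breaking ties toward smaller $j$. Pull its arm, round the reward, and record the bit for that copy only.
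>
> *Time change.* Draw $\omega$ uniformly from $(0,1]$, once. In round $t$, execute the next base step if $\lceil\omega t\rceil>\lceil\omega(t-1)\rceil$. Otherwise repeat the previous arm and ignore its reward.

Round $t$ uses the arm of step $\lceil\omega t\rceil$. This step is uniform on $\{1,\dots,t\}$ and independent of the base process. Hence

$$m_t=\tfrac1t\,\mathbb E[\text{total reward of the first $t$ base steps}]. \tag{2}$$

The same identity holds for any base process.

### 5.1 Welfare Analysis

The first lemma limits every algorithm, however well informed.

**Lemma 1 (Limit on learning).** On Bernoulli arms, every algorithm satisfies, for every nondecreasing $\psi\ge0$,
$$\mathbb E\,\psi(\mu_{I_t})\le\langle\psi\rangle+2t\langle\mu\psi\rangle .$$
Consequently $V_t\le\bar\mu+2\Psi_t$.

The other lemmas concern Slow-Greedy. Call a step an *opening* if it pulls a copy for the first time. Copies are opened in order. The first $t$ steps contain at most $\lceil t/D\rceil$ openings, one of which is step 1. Give each copy an infinite sequence of bits in advance, and set

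$$L_j=\inf_{n\ge1}\frac1n\sum_{i\le n}Y_{j,i},\qquad Z_s=\max_{j\le\lceil s/D\rceil}\min\{L_j,\theta_j(s)\}.$$

The *level* $Z_s$ is nondecreasing in $s$ and lies in $[0,\mu^*]$ almost surely.

**Lemma 2 (Greedy steps earn the level).** Let $O$ be the set of openings. Then
$$t\,m_t\ge\mathbb E\sum_{s\le t,\ s\notin O}Z_s,\qquad\text{and}\qquad\sum_{s\le t,\ s\in O}Z_s\le3\sqrt{k\mu^*t}\quad\text{almost surely.}$$

**Lemma 3 (Growth of the level).** Let $F(\lambda)=\int_0^{\mu^*}(1-e^{-\lambda H(x)})\,dx$. There is a concave nondecreasing $G$ with $G(0)=0$ such that $\mathbb EZ_s\ge G(s)$ and
$$G(s)\ge\min\{F(s/D),\,(1-1/D)\mu^*\},\qquad G(s)\ge\mu^*-\sqrt{Dk\mu^*/s}.$$

**Lemma 4 (Never worse than uniform play).** For every $t$, $m_t\ge\bar\mu$.

These lemmas are proved in Appendix A.

## 6 Welfare and regret analysis for all $p\le1$

**Theorem 5.** With $D=3$, Slow-Greedy satisfies, on every instance and in every round,
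$$\frac{\bar\mu+2\Psi_t}{60}\le m_t\le V_t\le\bar\mu+2\Psi_t .$$
In particular, $W_p\ge U_p/60\ge\mathrm{OPT}_p/60$ for every $T$ and every $p\in[-\infty,1]$.

*Proof.* Because of rounding, the actions have the same law as on Bernoulli arms, so $m_t\le V_t$. By Lemmas 1 and 4, it remains to prove $\Psi_t\le29.5\,m_t$. For $t=1$ we have $\Psi_1\le Q(0)\le\bar\mu=m_1$.

Let $t\ge2$ and $r=t-\lceil t/3\rceil\ge2(t-1)/3$. At least $r$ of the first $t$ steps are not openings, and the $i$-th of these occurs no earlier than step $i+1$. Lemma 2, the monotonicity of $Z_s$ and the concavity of $G$ give

$$m_t\ge\frac1t\sum_{s=2}^{r+1}G(s)\ge\frac{r(r+3)}{2t^2}\,G(t)\ge\frac29\,G(t).$$

The last step uses $r(r+3)\ge(4t^2+10t-14)/9$.

Since $1-e^{-z/6}\ge(1-e^{-1/6})\min\{1,z\}$, equation (1) gives $F(t/3)\ge(1-e^{-1/6})\Psi_t$. Also $\mu^*\ge\Psi_t$. Lemma 3 therefore yields
$$m_t\ge\tfrac29(1-e^{-1/6})\Psi_t\ge\Psi_t/29.5.\qquad\blacksquare$$

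**Remark 1.** The theorem can be averaged over any exchangeable prior on Bernoulli means. Without knowing the prior, Slow-Greedy earns in each round at least $1/60$ of the expected reward of any policy, including the Bayes-optimal one.

The same algorithm also has vanishing regret.

**Theorem 6.** With $D=3$, for every instance, every $T$ and every $p\in(-\infty,1]$,
$$\mathrm R_T^p\le60^{1-p}\Big(\mu^*-U_p+14\sqrt{k\mu^*/T}\Big).$$
Every algorithm has regret at least $\mu^*-U_p$ on the Bernoulli instance with the same means.

*Proof.* The last sentence restates $\mathrm{OPT}_p\le U_p$. Lemmas 2 and 3 give
$$t(\mu^*-m_t)\le\sum_{s\le t}\sqrt{3k\mu^*/s}+3\sqrt{k\mu^*t}\le7\sqrt{k\mu^*t}.$$
Hence $\frac1T\sum_t(\mu^*-m_t)\le14\sqrt{k\mu^*/T}$.

Put $r_t=m_t/\mu^*$, $v_t=V_t/\mu^*$ and $c=1/60$, so that $r_t\ge cv_t$. Let $\phi(r)=\int_r^1z^{p-1}dz$. If $r_t\ge c$, then $\phi(r_t)\le c^{p-1}(1-r_t)$. Otherwise $\phi(r_t)\le\phi(cv_t)=\phi(c)+c^p\phi(v_t)$. In both cases

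$$\phi(r_t)\le c^{p-1}\big(1-r_t+\phi(v_t)\big). \tag{3}$$

Let $\gamma$ be the inverse of $u\mapsto\phi(1-u)$, extended by the value $1$ beyond the range of that map. It is concave and nondecreasing, with $\gamma(0)=0$ and $\gamma(z)\le z$. Thus $\gamma(K(a+b))\le K(a+\gamma(b))$ for $K\ge1$ and $a,b\ge0$. Finally,
$$\mathrm R^p_T=\mu^*\gamma\Big(\frac1T\sum_t\phi(r_t)\Big),\qquad \mu^*-U_p=\mu^*\gamma\Big(\frac1T\sum_t\phi(v_t)\Big).$$
Average (3) over $t$ and apply $\gamma$. $\blacksquare$

**Remark 2.** Suppose a fraction $f$ of the arms have mean at least $\mu^*/2$. Then $\bar\mu\ge f\mu^*/2$ and $\Psi_t\ge\min\{\mu^*/4,\ tf(\mu^*)^2/16\}$. The proof above therefore also applies with $c=1/480$ and $v_t=\min\{1,f(1+t\mu^*)\}$. For $q>1$ it gives
$$\mathrm R_T^{-q}=O_q\big(\sqrt{k\mu^*/T}+f^{-q}/T\big).$$
Even at $f=1/k$, this improves on $\sqrt{k^q/T}$ for bounded rewards. The lower bound of that order uses Gaussian arms.

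## 7 Welfare analysis for $p\to-\infty$

Let $\rho(p)$ be the supremum of the numbers $\rho$ such that, for each $k$ and $T$, some algorithm has $W_p\ge\rho U_p$ on every instance.

**Theorem 7.** As $q\to\infty$,
$$1-(5+o(1))\frac{\ln q}{q}\ \le\ \rho(-q)\ \le\ 1-(1-o(1))\frac{\ln q}{q}.$$
The lower bound is achieved by Slow-Greedy with $D=\lceil q\rceil$.

*Proof.* **Lower bound.** Let $D\ge5$, $\delta=1/D$ and $C=\lceil20D^5\ln D\rceil$. We show that

$$m_t\ge(1-4\delta)V_n\qquad\text{whenever } t\ge Cn. \tag{4}$$

Write $V=V_n$ and $x=(1-\delta)V$. If $\bar\mu\ge x$, then Lemma 4 gives (4). So assume $\bar\mu<x$. We first claim that

$$nQ(x)\ge\delta^3V/10. \tag{5}$$

*When $nV\le\delta/8$.* Apply Lemma 1 with $\psi(\mu)=\mu$, and use $\mu^2\le(\mu-x)_+^2+2x\mu$. This gives
$$\delta V\le V-\bar\mu\le2nQ(x)+4nV^2\le2nQ(x)+\delta V/2,$$
which implies (5).

*When $nV>\delta/8$.* Take $\psi(\mu)=(\mu-y)_+$ with $y=(1-\delta/2)V$. By the AM–GM inequality, $\psi\le(\mu-x)_+^2/(2\delta V)$. Hence $\mu\psi=\psi^2+y\psi\le(1+\frac1{2\delta})(\mu-x)_+^2$. Lemma 1 gives
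$$\frac{\delta V}2=V-y\le Q(x)\Big(\frac1{2\delta V}+2n+\frac n\delta\Big)\le\frac{5nQ(x)}{\delta^2},$$
which is (5).

Now set $\lambda=20nD^3\ln D$. If $\lambda H(x)\ge\ln D$, integrating over $[0,x]$ gives $F(\lambda)\ge(1-\delta)x$. Otherwise, concavity gives $1-e^{-\lambda H(z)}\ge(1-\delta)\lambda H(z)/\ln D$ for all $z\ge x$. Then (5) yields
$$F(\lambda)\ge\frac{(1-\delta)\lambda Q(x)}{2\ln D}\ge(1-\delta)V.$$
In either case, Lemma 3 gives $G(s)\ge(1-\delta)^2V$ for all $s\ge D\lambda$.

As in Theorem 5, $tm_t\ge\sum_{s=2}^{r+1}G(s)$, where now $r+1=t-\lceil t/D\rceil+1\ge(1-\delta)t$. For $t\ge Cn$ we have $D\lambda\le\delta t$, so at least $(1-2\delta)t$ of these terms have $s\ge D\lambda$. This proves (4).

By (4) and Lemma 4, $m_t\ge(1-4\delta)V_{n(t)}$ for all $t$, where $n(t)=\max\{1,\lfloor t/C\rfloor\}$. Each value of $n(t)$ occurs at most $2C$ times. Therefore
$$W_{-q}\ge(1-4/D)(2C)^{-1/q}\,U_{-q}.$$
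Taking $D=\lceil q\rceil$ gives the lower bound.

**Upper bound.** Take $k=4T+1$ Bernoulli arms: $2T$ of mean $0$, $2T$ of mean $1/2$, and one *top* arm of mean $1$. Fix any algorithm, and let $\pi$ be the probability that it pulls the top arm within $T$ rounds.

Each newly tried arm is uniform among the untried arms. At least $T$ of these have mean zero, and at most one is the top arm. So the expected number of pulls of zero arms is at least $T\pi$. The expected number of pulls of the top arm is at most $T\pi$. Hence $W_{-q}\le W_1\le1/2$.

Agent $s+1\le T$ can use the following rule. Go through the arms in the presented order, leaving each at its first zero. In round $s+1$, pull the arm that gave the latest reward of $1$.

If the top arm has position $i$, the expected number of pulls before it is reached is at most $2(i-1)$. Apply Markov's inequality to the positions with $i-1\le s/4$. The top arm is then reached within $s$ rounds with probability at least $s/(8k)\ge s/(40T)$. Until the first success, each round succeeds with conditional probability at least $T/(2k)\ge1/10$. Thus
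$$2V_{s+1}\ge1+\frac{s}{40T}-0.9^s .$$
Also $V_{s+1}\ge\bar\mu\ge1/4$. Bounded convergence gives
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}(2V_t)^{-q}\le\int_0^1(1+u/40)^{-q}du\le\frac{40}{q-1}.$$
Hence $\rho(-q)\le(40/(q-1))^{1/q}$. $\blacksquare$

The upper bound applies even to informed planners, so it measures the conflict between the agents. It does not determine the best ratio against the smaller benchmark $\mathrm{OPT}_p$.

## 8 Welfare analysis for Gaussian rewards

Now let arm $i$ have law $\mathcal N(\mu_i,1)$ with $\mu_i\in[0,1]$. Define $V_t$, $U_p$ and $\mathrm{OPT}_p$ using these laws.

**Theorem 8.**

(a) There are a universal constant $c>0$ and an anytime algorithm with $m_t\ge cV_t/\log k$ in every round of every instance. Hence $W_p\ge cU_p/\log k$ for all $p$ and $T$.

(b) For each $p\in(-1,1]$ there is a constant $C_p$ such that, for $T=k\ge16$, every algorithm has $W_p\le C_p\,\mathrm{OPT}_p/\log k$ on some instance.

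*Proof sketch.* For (a), we bound $V_t$ by a sum over $O(\log k)$ scales of the mean. Each term is attained by a sequential test, and we choose the scale at random. For (b), we show that searching for an arm of mean $\Delta$ makes progress only while its likelihood ratio lies in a fixed interval. At any moment this holds for at most four dyadic values of $\Delta$, so some scale receives an $O(1/\log k)$ share of the effort. Appendix B gives the full proof.

## 9 Conclusion

With bounded rewards, ignorance of the means and the needs of the other agents together cost each agent only a constant factor. One algorithm is therefore approximately optimal for every $p$-mean, including the regimes where regret bounds are vacuous. With Gaussian rewards the cost is logarithmic in $k$.

The best constant in Theorem 5, the leading constant in Theorem 7, and the optimal Gaussian ratio for $p\le-1$ remain open.

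## Appendix A: Proofs of the Supporting Lemmas

**Proof of Lemma 1.** Regard the random order as part of the algorithm's internal randomness. Let $P_i=\mathbb P(I_t=i)$, and let $n_i$ be the expected number of pulls of arm $i$ before round $t$.

Fix arms $g,h$ with $\delta=\mu_g-\mu_h>0$. Let $\mathbb P'$ be the law of the run when their means are exchanged. Since the order is uniform,

$$\mathbb P'(I_s=g)=\mathbb P(I_s=h)\quad\text{for all }s. \tag{6}$$

Couple the two runs by sharing the internal randomness and generating both rewards in each round from one uniform variable. The runs can first separate in round $s$ only if both pull $g$ or both pull $h$. They then separate with probability $\delta$. So the probability of first separating in round $s$ is at most
$$\delta\,[\mathbb P'(I_s=g)+\mathbb P(I_s=h)]=2\delta\,\mathbb P(I_s=h).$$
Summing over $s<t$ and using (6) again gives $P_g-P_h\le2\delta n_h\le2\mu_gn_h$. Therefore

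$$\mathbb E\psi(\mu_{I_t})-\langle\psi\rangle=\frac1k\sum_{g,h:\ \mu_g>\mu_h}(P_g-P_h)\big(\psi(\mu_g)-\psi(\mu_h)\big)\le\frac2k\sum_{g,h}\mu_g\psi(\mu_g)\,n_h\le2t\langle\mu\psi\rangle .$$

For the last assertion, take $\psi(\mu)=(\mu-2x)_+$ with $x\ge0$. Then $\mu\le2x+\psi$, $\langle\psi\rangle\le\bar\mu$ and $\mu\psi\le(\mu-x)_+^2$. Thus $m_t\le\bar\mu+2(x+tQ(x))$. Minimize over $x$. $\blacksquare$

**Proof of Lemma 2.** At step $s$, each copy $j\le\lceil s/D\rceil$ has index at least $\min\{L_j,\theta_j(s)\}$. So the chosen copy has index at least $Z_s$.

Suppose that, up to step $t$, a copy is pulled at steps $s_1<\dots<s_n$ with $n\ge2$. Its first $n-1$ bits have average at least $Z_{s_n}$. Its bits therefore sum to at least
$$(n-1)Z_{s_n}\ge Z_{s_2}+\dots+Z_{s_n}.$$
Summing over copies and applying (2) gives the first claim.

If copy $j$ is opened at step $s\le t$, then $Z_s\le\min\{\mu^*,kt/(j-1)^2\}$. The sum over openings is thus at most
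$$\mu^*+\int_0^\infty\min\{\mu^*,kt/u^2\}\,du=\mu^*+2\sqrt{k\mu^*t}\le3\sqrt{k\mu^*t}.\qquad\blacksquare$$

**Proof of Lemma 3.** Condition on $\mu_{a_j}=\mu$, and let $0\le x<\mu$. The running averages of $1-Y_{j,i}$ form a nonnegative backward martingale. Doob's maximal inequality gives
$$\mathbb P(L_j<x)\le\frac{1-\mu}{1-x}\le1-(\mu-x).$$
Averaging over $a_j$ gives $\mathbb P(L_j\ge x)\ge H(x)$.

Let $\nu(s)=\min\{s/D,\sqrt{ks/\mu^*}\}$. Every $j\le\lceil\nu(s)\rceil$ has $\theta_j(s)\ge\mu^*$, so $Z_s\ge\max_{j\le\lceil\nu(s)\rceil}L_j$. The $L_j$ are independent, and hence
$$\mathbb EZ_s\ge G(s):=F(\nu(s)).$$
Both $F$ and $\nu$ are concave, nondecreasing and zero at zero, so the same holds for $G$.

Since $H(x)\ge(\mu^*-x)/k$, we have $\mu^*-F(\lambda)\le\min\{\mu^*,k/\lambda\}$. If $\nu(s)=s/D$, then $G(s)=F(s/D)$ and $\mu^*-G(s)\le\sqrt{Dk\mu^*/s}$. Otherwise $s>D^2k/\mu^*$, and $\mu^*-G(s)\le\sqrt{k\mu^*/s}\le\mu^*/D$. Both claims follow. $\blacksquare$

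**Proof of Lemma 4.** Define the *priority* of copy $c$ as the pair $(\text{index},-c)$, ordered lexicographically. The priority of an opened copy never increases. The priority of an unopened copy never decreases while it remains unopened.

Fix all bits and call the resulting base run B. Obtain run A by changing some bits of one copy $j$ from $0$ to $1$. We claim that, at all times, A has pulled each copy $l\ne j$ at most as often as B has.

Suppose the claim first fails at step $s$. Then A pulls some $l\ne j$ whose counts were equal in the two runs, while B pulls some $b\ne l$. Let $\alpha$ and $\beta$ denote the priorities at this step in A and B. We have $\alpha(l)=\beta(l)<\beta(b)$.

Call a copy *behind* if, before step $s$, A has pulled it less often than B has. Copy $j$ is not behind. For a copy $c$ that is behind, let $u_c<s$ be the step at which B made the pull of $c$ that A has to make next. The priority of $c$ in B at step $u_c$ was the highest of all copies, and it is at most $\alpha(c)$. Hence

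$$\alpha(c)>\beta(d)\quad\text{for every }d\ne c\text{ that B opened before step }u_c. \tag{7}$$

In each of the following exhaustive cases, some copy has higher priority than $l$ in A, which is a contradiction.

1. *The counts of $b$ agree.* Then $\alpha(b)\ge\beta(b)>\alpha(l)$.
2. *Copy $b$ is behind and is opened in A.* Again $\alpha(b)\ge\beta(b)>\alpha(l)$.
3. *Copy $b$ is behind and is unopened in A.* Copies are opened in order, so $l<b$, and B opened $l$ before step $u_b$. By (7), $\alpha(b)>\beta(l)=\alpha(l)$.
4. *A has pulled $b$ more often than B has.* Then $b=j$, and some copy $c$ is behind. The runs make the same choices up to and including the opening of $j$, so that opening precedes $u_c$. By (7), $\alpha(c)>\beta(j)>\alpha(l)$.

This proves the claim. Since the counts sum to $t$, the number $N_j$ of pulls of copy $j$ in the first $t$ steps is nondecreasing in that copy's bits.

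Generate the bits as $Y_{j,i}=\mathbf 1\{\xi_{j,i}\le\mu_{a_j}\}$ with independent uniform $\xi_{j,i}$. Given all the $\xi$'s and all arms other than $a_j$, the count $N_j$ is a nondecreasing function of $\mu_{a_j}$. Chebyshev's association inequality gives $\mathbb E[\mu_{a_j}N_j]\ge\bar\mu\,\mathbb EN_j$. Sum over $j$ and apply (2). $\blacksquare$

## Appendix B: Welfare Analysis for Gaussian Rewards

For $0<\Delta\le1/2$, the procedure $\mathrm{Stay}(\Delta)$ makes successive *visits*, each of which is a one-sided Wald test. A visit draws a uniform arm. It pulls that arm until the sum of $X-\Delta/2$ over the visit's rewards $X$ falls below $-1/\Delta$.

**Lemma 9.** Suppose at least a fraction $f$ of the arms have mean at least $\Delta$. For every $n\ge1$, the expected average reward of $\mathrm{Stay}(\Delta)$ over its first $n$ rounds is at least $\frac\Delta{64}\min\{1,n\Delta^2f\}$.

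*Proof.* Let $R$ be the expected total reward. Let $K$ be the expected number of visits begun in the first $\lceil n/2\rceil$ rounds.

On an arm of mean at least $\Delta$, the process $\exp(-\Delta\sum(X-\Delta/2))$ is a supermartingale. By Ville's inequality, a visit to such an arm ends with probability at most $1/e$. So each visit, once begun, stays forever on such an arm with probability at least $f/2$. These events are disjoint, and therefore
$$R\ge\frac{n\Delta}2\cdot\frac{fK}2.$$

When a visit ends, its conditional expected overshoot is $\mathbb E[\xi-a\mid\xi>a]$ for a standard normal $\xi$ and some $a\ge-1/4$. This quantity decreases in $a$ and is below $1$ at $a=-1/4$. Sum $X-\Delta/2$ over the first $\lceil n/2\rceil$ rounds. Since all means are nonnegative,
$$R\ge\frac{n\Delta}4-\frac{2K}\Delta .$$

Use the second bound if $K\le n\Delta^2/16$, and the first otherwise. $\blacksquare$

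**Proof of Theorem 8(a).** *Bounding the entitlement.* Keep the notation from the proof of Lemma 1. Under $\bar{\mathbb P}=(\mathbb P+\mathbb P')/2$, let $\pi_s$ be the posterior probability of $\mathbb P$ given the internal randomness and the first $s$ rounds. This martingale starts at $1/2$ and moves only when $g$ or $h$ is pulled.

Let $w,w'$ be the reward densities of the pulled arm under the two laws. The conditional variance of the move is

$$\pi^2(1-\pi)^2\int\frac{(w-w')^2}{\pi w+(1-\pi)w'}\le\pi(1-\pi)\int\frac{(w-w')^2}{w+w'}\le\pi(1-\pi)\frac{\delta^2}2 .$$

The last step bounds the integral by $2\int(\sqrt w-\sqrt{w'})^2=4(1-e^{-\delta^2/8})$.

Bound $\pi(1-\pi)$ by $\pi$ when $h$ is pulled, and by $1-\pi$ when $g$ is pulled. By (6), $\bar{\mathbb E}(\pi_{t-1}-\frac12)^2\le\delta^2n_h/2$. Since $4\pi-3\le4(\pi-\frac12)^2$,

$$P_g-3P_h=2\,\bar{\mathbb E}\big[(4\pi_{t-1}-3)\mathbf 1\{I_t=g\}\big]\le4\mu_g^2n_h .$$

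If at most $k/2$ arms have mean above $y$, averaging over the remaining arms $h$ gives
$$\mathbb P(\mu_{I_t}>y)\le\big\langle(6+8t\mu^2)\mathbf 1\{\mu>y\}\big\rangle .$$
If more than $k/2$ arms have mean above $y$, this inequality is trivial.

For $l\ge1$, let $\Delta_l=2^{-l}$, and let $f_l$ be the fraction of means in $(\Delta_l,2\Delta_l]$. Put $b_l(t)=\Delta_l\min\{1,t\Delta_l^2f_l\}$. The probability above is at most
$$6\langle\mathbf 1\{\mu>y\}\rangle+\sum_{l:\ 2\Delta_l>y}\min\{1,32t\Delta_l^2f_l\}.$$
Integrating over $y$ gives

$$V_t\le6\bar\mu+64\sum_{l\ge1}b_l(t). \tag{8}$$

*The algorithm.* The base process uses epochs of lengths $n=1,2,4,\dots$. In each epoch it runs, from scratch, a uniformly random member of the following list of $O(\log k)$ procedures:

- uniform play;
- $\mathrm{Stay}(\Delta_l)$, for each $l$ with $1<n\Delta_l^2\le6400k$;
- MOSS, whose cumulative regret on $1$-sub-Gaussian arms is at most $39\sqrt{kn}+\sum_i(\mu^*-\mu_i)$ (Lattimore and Szepesvári 2020, Theorem 9.1).

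Let $S_n$ be the sum of the expected average rewards of these procedures. We claim that $V_{4n}=O(S_n)$.

If $\mu^*\ge80\sqrt{k/n}$, then $n\ge k$, and MOSS alone has average reward at least $\mu^*/2$. Otherwise $f_l=0$ whenever $n\Delta_l^2>6400k$. The terms $b_l(n)$ with $n\Delta_l^2\le1$ sum to at most $\sum_l\Delta_lf_l\le\bar\mu\le S_n$. By Lemma 9, the remaining terms sum to at most $64S_n$. The claim follows from (8) and $b_l(4n)\le4b_l(n)$.

The first $t$ steps contain a complete epoch of length $n>t/4$. Apply the time change to this base process. By (2) and the nonnegativity of the means,
$$m_t=\Omega(S_n/\log k)=\Omega(V_t/\log k).\qquad\blacksquare$$

**Proof of Theorem 8(b).** Let $M=\lfloor\frac14\log_2k\rfloor$. For $1\le l\le M$, instance $l$ has one arm of mean $\Delta_l$, and all its other means are zero.

By Lemma 9 and (2), the time-changed $\mathrm{Stay}(\Delta_l)$ has $m_t\ge\Delta_l^3t/(64k)$ for all $t\le T=k$. For $p>-1$, the $p$-mean of $(t/T)_{t\le T}$ is at least the $p$-mean of a uniform variable on $[0,1]$, which is positive. So on instance $l$,

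$$\mathrm{OPT}_p\ge c_p\Delta_l^3 . \tag{9}$$

Now fix any algorithm and run it with all means zero. Write $\mathbb E_0$ for the corresponding expectation, and index the arms by their presented positions. Realize the rewards of arm $i$ as the unit increments of an independent Brownian motion $B_i$. Let $N_i(t)$ be its number of pulls in $t$ rounds, and put
$$\Lambda_{l,i}(u)=\exp\big(\Delta_lB_i(u)-\Delta_l^2u/2\big).$$

Fix a function $\chi$ that vanishes on $[0,e]$ and whose second derivative is a continuous probability density supported in $[e,e^2]$. Then $\chi\ge0$ and $z\le e^2+\chi(z)$. By a change of measure, on instance $l$,

$$m_t=\frac{\Delta_l}k\sum_i\mathbb E_0\big[\Lambda_{l,i}(N_i(t-1))\,\mathbf 1\{I_t=i\}\big]\le\frac{\Delta_l}k\Big(e^2+\sum_i\mathbb E_0\,\chi\big(\Lambda_{l,i}(N_i(t-1))\big)\Big).$$

The count $N_i(t-1)$ is a bounded stopping time for the filtration of $B_i$, enlarged by the other Brownian motions and the internal randomness. We have $d\Lambda_{l,i}=\Delta_l\Lambda_{l,i}\,dB_i$, and $\chi'$ is bounded. Itô's formula therefore bounds the last sum, for every $t\le T$, by $C\Delta_l^2A_l$. Here $C$ is a universal constant and

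$$A_l=\sum_i\mathbb E_0\int_0^{N_i(T)}\mathbf 1\{1\le\ln\Lambda_{l,i}(u)\le2\}\,du .$$

For fixed $u>0$ and real $b$, at most four powers of two $\Delta$ satisfy $1\le\Delta b-\Delta^2u/2\le2$. Indeed, this requires $\Delta<2b/u$, and at most one power of two lies in $(b/u,2b/u)$. When $\Delta\le b/u$, the expression lies between $\Delta b/2$ and $\Delta b$. This forces $\Delta\in[1/b,4/b]$, which leaves at most three values.

Consequently $\sum_lA_l\le4T=4k$, so some $l\le M$ has $A_l\le4k/M$. Also $k\Delta_l^2\ge\sqrt k$. On that instance, every round $t\le T$ satisfies
$$m_t\le\Delta_l^3\Big(\frac{e^2}{\sqrt k}+\frac{4C}M\Big)=O\Big(\frac{\Delta_l^3}{\log k}\Big).$$
The same bound holds for $W_p$. Comparing it with (9) completes the proof. $\blacksquare$
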